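# Simulating Simultaneous Control in Two-Player Zero-Sum Continuous Stochastic Games with Switching Controller

Claude

*Autonomous unpublished manuscript*

## Abstract

Switching control is a common assumption in discounted zero-sum stochastic games. We ask whether it is still a restriction when actions are continuous. Can a state whose transitions depend on both agents be replaced by finitely many switching-control states, with their own discount factor, that have the same value for all continuation utilities in a given box?

When the set of possible successors does not depend on the actions, we show that this is possible if and only if the value of the state is a difference of convex functions. We also prove that the value of a matrix game is such a difference. Hence every finite game with action-independent supports has an exact perfect-information simulation with compact action sets.

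Without the support condition this fails, even for a state with two actions per agent and even if the replacement has cycles. For one explicit such state, we determine the size of the smallest acyclic replacement with error $\epsilon$: it has $\Theta(\sqrt{\log\log(1/\epsilon)})$ states.

## Introduction

Algorithms for stochastic games (Shapley 1953) often rely on assumptions about who drives the transitions. In a game with *switching controller*, the transitions at each state depend on one agent only. With finitely many actions this is a real restriction. Such games have rational values when their data are rational (Filar 1981) and can be solved by finitely many linear programs (Vrieze et al. 1983), whereas general games can have irrational values.

With continuous actions this argument disappears. Shah and Parrilo (2007) solve polynomial games with a single controller by semidefinite programming. Bonomi et al. (2012) extend the approach to switching control and leave the removal of that assumption as future work. Bolte, Gaubert, and Vigeral (2015) prove that a uniform value exists for polynomial games with or without it. It is therefore natural to ask whether the assumption can be removed by rewriting the game, one state at a time.

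The closest results are minimax representations. Kolokoltsov (1992) shows that every Shapley operator describes a stage in which one agent moves and the other replies. The reply depends on the first action, so this uses infinitely many intermediate states. The discretization of Akian, Gaubert, and Hochart (2018, Proposition 4.4) gives error $\epsilon$ with $O(\epsilon^{-k})$ intermediate states, where $k$ is the number of successors. Recent polynomial-time algorithms for contractions (see Fearnley 2026) approximate the value of a given game, but do not provide a replacement valid for all continuation utilities.

Turn-based games are also related to neural networks (Gaubert and Vlassopoulos 2025). Lower bounds for monotone networks (Mikulincer and Reichman 2022; Bakaev et al. 2025) concern fixed gate types. Here a single state can compute an arbitrary monotone contraction that is convex or concave, so those bounds do not apply.

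To our knowledge, exact replacement by finitely many states has not been studied. Our contributions are the following.

- For states whose possible successors do not depend on the actions, we characterize exact simulation: the value must be a difference of convex functions (Theorem 3). This always holds with finitely many actions (Theorem 4 and Corollary 5).
- We exhibit $2\times2$ states that no discounted switching-control game with finitely many states and compact action sets simulates exactly. We also bound the error from below in terms of the number of states and the discount factor (Theorem 10 and Corollary 11).
- For one of these states, we show that $\Theta(\sqrt{\log\log(1/\epsilon)})$ states are necessary and sufficient for acyclic simulation with error $\epsilon$ (Theorems 9 and 12). The upper bound uses polynomial games whose degree depends on $\epsilon$.

## Game model and simulation concepts

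Agent 1 maximizes and agent 2 minimizes. A *move* with $k$ exits describes one state of a game with discount factor $\gamma<1$. It consists of compact action sets $X,Y$ in Euclidean spaces, a continuous reward $r(x,y)$, and continuous *weights* $q_1(x,y),\dots,q_k(x,y)\ge0$ with sum at most $\gamma$. The weight $q_j$ is $\gamma$ times the probability of reaching exit $j$. Any missing probability leads to an absorbing state with zero reward.

Given exit utilities $w\in\mathbb R^k$, call $F(w)$ the value in mixed strategies of the game $r+q\cdot w$. Comparing payoffs gives

$$F(w)-F(z)\ \ge\ \min_{x,y}\,q(x,y)\cdot(w-z).\tag{1}$$

A move is *finite* if $X$ and $Y$ are finite. It is *positive* if all its weights are positive for all actions.

A *gadget* has $k$ exits and $N$ internal states, one of which is the *entry* $o$. Each internal state is a move leading to exits and internal states, whose weights depend only on the action of its *controller*. The weights sum to at most $\beta<1$, and $\beta$ need not equal $\gamma$. We call $H=1/(1-\beta)$ the *horizon* and assume without loss of generality that $H\ge4$.

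A gadget has *perfect information* if the rewards also depend only on the controller's action. It is *acyclic* if its states can be ordered so that each leads only to exits and earlier states.

Call $W(w)\in\mathbb R^{k+N}$ the vector of exit utilities and state values. It is the unique solution of Shapley's equations $W_s=\Phi_s(W)$. It is nondecreasing in $w$ and 1-Lipschitz in the infinity norm. If agent 1 controls $s$, then

$$\Phi_s(z)=\max_\mu\Big\{\min_y r_s(\mu,y)+q_s(\mu)\cdot z\Big\},$$

where $\mu$ ranges over mixed actions. Thus $\Phi_s$ is convex, and at every point it has a subgradient of the form $q_s(\mu)$. If agent 2 controls $s$, then $\Phi_s$ is concave and has supergradients of the same form. We call these vectors the *weight vectors* of $s$.

A gadget *$\epsilon$-simulates* a move on a compact box $\Omega$ if $|W_o(w)-F(w)|\le\epsilon$ for all $w\in\Omega$. The simulation is *exact* if $\epsilon=0$. Simulation suffices to recover approximate Markov perfect equilibria (MPEs).

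**Proposition 1.** *Take a game with finitely many states, discount factor $\gamma$ and value vector $w^*$. Suppose each state is $\epsilon$-simulated for all continuation utilities within $\epsilon/(1-\gamma)$ of $w^*$. Link the exits of the gadgets to the corresponding entries. Then the entry values $\hat w$ of the resulting switching-control game satisfy $\|\hat w-w^*\|_\infty\le\epsilon/(1-\gamma)$. Optimal play in each original move with continuation $\hat w$ is a $2\epsilon/(1-\gamma)$-MPE.*

*Proof.* The map from exit utilities to entry values sends the box of radius $\epsilon/(1-\gamma)$ around $w^*$ into itself, so it has a fixed point there. This point extends to a solution of Shapley's equations for the linked game, and hence equals $\hat w$. Therefore $|F_s(\hat w)-\hat w_s|\le\epsilon$ for every $s$. It follows that each agent's stationary strategy guarantees $\hat w$ up to $\epsilon/(1-\gamma)$. □

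In our constructions it is convenient to postpone the bound on the weights. A *network* is defined like an acyclic perfect-information gadget, except that its weights need only be nonnegative. Positive numbers $\ell_j$ are *loads* for it if $\ell_j=1$ at the exits and $q\cdot\ell\le\ell_s$ for every weight vector $q$ of every state $s$.

**Lemma 2.** *(a) If the entry of a network has load less than 1, its value function is that of an acyclic perfect-information gadget with no more states.*

*(b) On any box, the values of a perfect-information gadget can be approximated arbitrarily well by one with action sets $[0,1]$ and polynomial data, with no new states or transitions.*

*Proof.* (a) Number the states in order and discard those after the entry, so that $o=N$. Choose $\beta<1$ with $\beta^N\ge\ell_N$. Put $c_s=\ell_s\beta^{-s}$ for $s<N$, and $c_j=1$ at the entry and the exits. Dividing each value $W_s$ by $c_s$ turns the weights of $s$ into $q_jc_j/c_s$. These sum to at most $\beta$.

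(b) At each state, the vectors $(r,q)$ form a compact set. Take a continuous curve on $[0,1]$ in its convex hull that passes within $\delta$ of every point of the set. The Bernstein polynomials of the curve converge to it uniformly and stay in the convex hull. Using one of high degree changes $\Phi_s$ by $O(\delta)$ on bounded sets, and so changes the values by $O(H\delta)$. □

## Exact simulation with positive moves

A function on $\mathbb R^n$ is *DC* if it is a difference of two finite convex functions. A map is DC if its coordinates are. We use three known facts.

- **(D1)** A locally DC function on $\mathbb R^n$ is DC (Hartman 1959).
- **(D2)** If $f$ is continuous on $\mathbb R^n$ and agrees at each point with one of finitely many DC functions, then $f$ is DC. This is the mixing lemma of Veselý and Zajíček (1989).
- **(D3)** The inverse of a bi-Lipschitz DC bijection of $\mathbb R^n$ is locally DC (Veselý and Zajíček 1989; see also Duda 2001).

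### Characterization

A DC decomposition is not yet a gadget, because its parts may have large or negative slopes. We split the convex part according to its slopes, a standard device for DC maps, and then repair the concave parts.

**Theorem 3.** *For a positive move and a box $\Omega$, the following are equivalent.*

1. *An acyclic perfect-information gadget simulates the move exactly on $\Omega$.*
2. *Some gadget simulates the move exactly on $\Omega$.*
3. *$F$ agrees on $\Omega$ with a DC function.*

*Proof.* Clearly 1 implies 2.

Assume 2, and let $z$ range over vectors indexed by the internal states. The map $\Theta(w,z)=(w,z-\Phi(w,z))$ is DC. It is a bi-Lipschitz bijection because $\Phi$ is a contraction. Since $W(w)=\Theta^{-1}(w,0)$, facts (D3) and (D1) give 3.

Assume 3, and write $F=G-G'$ on $\Omega$ with $G,G'$ convex. Choose $\delta>0$ smaller than every weight of the move and such that $\gamma+k\delta<1$. The subgradients of $G$ at points of $\Omega$ form a compact set. Cover it by finitely many cubes $Q_i=p_i+[0,\delta]^k$, each of which meets it. Define

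$$R_i(w)=\max_{z\in\Omega,\ p\in\partial G(z)\cap Q_i}\{G(z)+p\cdot(w-z)\}-p_i\cdot w,\qquad f_i(w)=p_i\cdot w-G'(w).$$

Then $F=\max_i(R_i+f_i)$ on $\Omega$. The function $R_i$ is the value of a state of agent 1 with a compact action set and weights in $[0,\delta]^k$.

Let $P=\{p\ge0:\sum_jp_j\le\gamma\}$. Since $f_i$ is concave, the minimax theorem lets us define

$$C_i(w)=\min_{p\in P}\max_{z\in\Omega}\{f_i(z)+p\cdot(w-z)\}=\max_{z\in\Omega}\min_{p\in P}\{f_i(z)+p\cdot(w-z)\}.$$

The first expression is the value of a state of agent 2 with action set $P$. Taking $z=w$ shows that $C_i\ge f_i$ on $\Omega$.

Now let $w,z\in\Omega$. By (1), $F(w)-F(z)\ge q\cdot(w-z)$ for some $q=q(x,y)$. By convexity, $R_i(w)-R_i(z)\le q'\cdot(w-z)$ for some $q'\in[0,\delta]^k$. The choice of $\delta$ gives $q-q'\in P$. Since $f_i\le F-R_i$ on $\Omega$, we obtain

$$F(w)-R_i(w)\ \ge\ f_i(z)+\min_{p\in P}p\cdot(w-z).$$

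Maximizing over $z$ gives $C_i\le F-R_i$. Hence $F=\max_i(R_i+C_i)$ on $\Omega$. This is a network whose entry has load $k\delta+\gamma<1$, and Lemma 2(a) gives 1. □

Condition 3 can fail. Take $f\in C^1[0,1]$ whose derivative lies in $[1/4,1/2]$ and has unbounded variation. For $x,y\in[0,1]$, let $r(x,y)+q(x,y)w$ be the secant of $f$ through $x$ and $y$, or the tangent if $x=y$. Either agent fixes the payoff at $f(w)$ by playing $w$, an equalizing device in the spirit of Vigeral (2013). This positive move has value $f$ on $[0,1]$, which is not DC.

### Finite moves

The value of a matrix game is piecewise rational, but the denominators can vanish, so (D2) does not apply directly. We pass instead through a singular value restricted to a cone, as studied by Amelunxen and Lotz (2014). Its description by submatrices parallels that of Pareto eigenvalues (Seeger 1999).

**Theorem 4.** *The value $\operatorname{val}A$ of a matrix game is a DC function of $A\in\mathbb R^{m\times n}$.*

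*Proof.* Write $z_+$ for the coordinatewise positive part of $z$, and put

$$\rho(A)=\min\{\|(Ay)_+\|_2:\ y\ge0,\ \|y\|_2=1\},\qquad g(A)=\rho(A)-\rho(-A^T).$$

Both functions are Lipschitz. We have $\rho(A)=0$ exactly when $\operatorname{val}A\le0$, and $\rho(-A^T)=0$ exactly when $\operatorname{val}A\ge0$. Thus $g(A)$ has the sign of $\operatorname{val}A$.

Suppose $\rho(A)>0$ and let $y$ be a minimizer, with support $S$. Let $B$ be the submatrix with columns $S$ and rows $\{i:(Ay)_i>0\}$. The function $\|(Ay)_+\|_2^2$ is continuously differentiable in $y$, with gradient $2A^T(Ay)_+$. The Lagrange condition on the unit sphere of $\mathbb R^S$ gives $B^TBy_S=\rho(A)^2y_S$.

So $\rho(A)$ is always either zero or a singular value of a submatrix of $A$. The sum of the $i$ largest singular values of a matrix is a norm, so each singular value is DC. By (D2), $\rho$ and $g$ are DC.

Let $J$ be the all-ones matrix. Suppose $\operatorname{val}A>0$ and $t\ge0$. For a unit vector $y\ge0$, put $\xi=(Ay)_+/\|(Ay)_+\|_2$. Then

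$$\|((A+tJ)y)_+\|_2\ \ge\ \xi\cdot(A+tJ)y\ =\ \|(Ay)_+\|_2+t\|\xi\|_1\|y\|_1\ \ge\ \|(Ay)_+\|_2+t.$$

Hence $g(A+tJ)\ge g(A)+t$. Symmetrically, $g(A-tJ)\le g(A)-t$ when $\operatorname{val}A<0$. By continuity, $t\mapsto g(A+tJ)-t$ is nondecreasing on $\mathbb R$ for every $A$.

Therefore $(A,t)\mapsto(A,g(A+tJ))$ is a bi-Lipschitz DC bijection. Its inverse sends $(A,0)$ to $(A,-\operatorname{val}A)$. Facts (D3) and (D1) complete the proof. □

The value function of a finite move is $\operatorname{val}$ composed with an affine map, so we obtain the following.

**Corollary 5.** *Consider a finite discounted zero-sum stochastic game in which the possible successors of each state do not depend on the actions. On any box, each of its states is simulated exactly by an acyclic perfect-information gadget.*

These gadgets have compact action sets and continuous data. We do not claim that they can be made polynomial.

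## Lower bounds with non-positive moves

Consider a move with two exits, whose utilities we call $u$ and $v$. We call it *hinged* if there is $\kappa\in(0,1]$ such that, for all $u\in[0,1]$ and $0\le v\le v'\le1$,

$$F(0,v)=0,\qquad F(u,v')-F(u,v)\ge\kappa\,u\,(v'-v).\tag{2}$$

Our main example is the polynomial move $\mathcal B$ with $X=Y=[0,1]$ and

$$r=-\frac{xy}{10},\qquad q_1=\frac{1+x}{10},\qquad q_2=\frac{y}{10}.$$

It is the mixed extension of a $2\times2$ move. Its payoff is $\frac1{10}\big(u(1+v)-(x-v)(y-u)\big)$, so $F(u,v)=u(1+v)/10$ on $[0,1]^2$.

A second example, with deterministic transitions, is the matrix game $\gamma\begin{pmatrix}0&u\\v&-1\end{pmatrix}$. Its value on $[0,1]^2$ is $\gamma uv/(1+u+v)$, and it is hinged with $\kappa=\gamma/5$.

The idea of the lower bounds is as follows. At $u=0$ the value ignores $v$, yet its slope in $u$ depends on $v$. We show that a convex or concave state can produce this dependence only if some slope in the gadget changes from one scale of $u$ to the next. A finite gadget cannot sustain such changes over all scales.

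### Flat and steep states

Fix a gadget with $N$ states that $\epsilon$-simulates a hinged move on $[0,1]^2$, where $0\le\epsilon\le1/4$. We write $\log$ for the logarithm to base 2. Define the slopes

$$D(u,v)=\frac{W(u,v)-W(0,v)}{u}\in[0,1]^{N+2}.$$

The coordinates of $D$ at the two exits are 1 and 0.

Let $0<\sigma_0\le3^{-N}$, let $K\ge1$ be an integer, and put $M=2K+2$. We will choose $\sigma_0$ and $K$ so that the assumption

$$2\epsilon\le\sigma_0^{M^N}\tag{3}$$

leads to a contradiction. The failure of (3) gives $\epsilon>0$ and

$$\log\log(1/\epsilon)\le1+N\log M+\log\log(1/\sigma_0).\tag{4}$$

**Lemma 6.** *Under (3), there are $\sigma\in(0,\sigma_0]$ with $2\epsilon\le\sigma^M$, and points $v_0<v_1<v_2<v_3$ in $[0,1]$ spaced at least $3^{-N}$ apart, such that each coordinate $j$ is of one of two kinds:*

- flat: *$W_j(0,v_3)-W_j(0,v_0)\le\sigma^M$;*
- steep: *$W_j(0,v_{i+1})-W_j(0,v_i)\ge\sigma$ for $i=0,1,2$.*

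*The entry and the exit $u$ are flat, and the exit $v$ is steep.*

*Proof.* Put $\sigma_i=\sigma_0^{M^i}$. Start with $I=[0,1]$ and $i=N$. Mark the internal states $j$ for which $W_j(0,\cdot)$ increases by at most $\sigma_i$ over $I$. The entry is marked, by (2) and (3).

If an unmarked state increases by less than $\sigma_{i-1}$ over one of the three thirds of $I$, replace $I$ by that third, replace $i$ by $i-1$, and mark again. The marked set grows strictly, so this happens at most $N-1$ times. At the end, take $\sigma=\sigma_{i-1}$ and the endpoints of the thirds of $I$. □

Call $u_i=\sigma^{2i}$, for $1\le i\le K+1$, the *scales*. Any two scales $u>u'$ satisfy

$$2\epsilon\le\sigma^M\le u'\le\sigma^2u.$$

Together with (2), this gives

$$D_o(u,v_2)-D_o(u,v_1)\ \ge\ \kappa3^{-N}-4\epsilon/u\ \ge\ \kappa3^{-N}-2\sigma_0.\tag{5}$$

The next lemma works against (5). It provides a single weight vector that bounds the slope at $v_1$ from below and the slope at $v_2$ from above.

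**Lemma 7.** *Let $u>u'$ be scales and let $s$ be a flat internal state. There are a weight vector $q$ of $s$, with total weight at most $2\sigma$ on steep coordinates, and $t_1,t_2\in\{u,u'\}$ such that*

$$D_s(t_1,v_1)\ge q\cdot D(t_1,v_1)-4\sigma,\qquad D_s(t_2,v_2)\le q\cdot D(t_2,v_2)+4\sigma.\tag{6}$$

*Proof.* Write $\bar q$ for the total weight of $q$ on steep coordinates.

Suppose agent 1 controls $s$. Let $q$ be a weight vector that is a subgradient of $\Phi_s$ at $z=W(u',v_2)$. For every pair $\omega$ of exit utilities,

$$W_s(\omega)-z_s\ge q\cdot(W(\omega)-z).$$

We apply this at three points.

- At $\omega=(0,v_2)$, it gives the second inequality of (6) with $t_2=u'$.
- At $\omega=(0,v_3)$, the left side is at most $u'$ and the right side is at least $\sigma\bar q-u'$. Hence $\bar q\le2u'/\sigma\le2\sigma u$.
- At $\omega=(u,v_1)$, we have $W(\omega)-z=uD(u,v_1)-\theta$, where $\theta=z-W(0,v_1)$. All coordinates of $\theta$ lie in $[0,1]$, and the flat ones are at most $2u'$. Thus $q\cdot\theta\le2u'+\bar q\le4\sigma u$. This gives the first inequality with $t_1=u$.

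Suppose instead that agent 2 controls $s$. Let $q$ be a weight vector that is a supergradient at $z=W(u',v_1)$, so that the displayed inequality is reversed.

- At $\omega=(0,v_1)$, it gives the first inequality of (6) with $t_1=u'$.
- At $\omega=(0,v_0)$, it gives $-2u'\le-\sigma\bar q$, so again $\bar q\le2\sigma u$.
- At $\omega=(u,v_2)$, we have $W(\omega)-z=uD(u,v_2)+\theta$, where $\theta=W(0,v_2)-z$. All coordinates of $\theta$ are at most 1, and the flat ones lie in $[-u',u']$. Thus $q\cdot\theta-\theta_s\le2u'+\bar q\le4\sigma u$. This gives the second inequality with $t_2=u$. □

### Acyclic gadgets

It remains to find two scales with nearly equal slopes.

**Lemma 8.** *In an acyclic gadget, for every $v$,*

$$\sum_{i=1}^K\|D(u_i,v)-D(u_{i+1},v)\|_\infty<2^N.$$

*Proof.* Number the states in order. Write $D^i=D(u_i,v)$, and put $V_s=\sum_i\max_{j\le s}|D^i_j-D^{i+1}_j|$ and $V_0=0$. The exit coordinates of $D^i$ do not depend on $i$.

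Fix $s$, let $z=W(0,v)$, and define $\psi(t,d)=(\Phi_s(z+td)-\Phi_s(z))/t$. This function is 1-Lipschitz in $d$ and depends only on coordinates preceding $s$. It is nondecreasing in $t$ if $\Phi_s$ is convex, and nonincreasing if $\Phi_s$ is concave. We have $D^i_s-D^{i+1}_s=a_i+b_i$, where

$$a_i=\psi(u_i,D^i)-\psi(u_{i+1},D^i),\qquad b_i=\psi(u_{i+1},D^i)-\psi(u_{i+1},D^{i+1}).$$

Here $|b_i|\le\max_{j<s}|D^i_j-D^{i+1}_j|$. The $a_i$ have a common sign, and $\sum_i(a_i+b_i)$ telescopes to a number in $[-1,1]$. Hence $\sum_i|a_i|\le1+V_{s-1}$, and

$$V_s\le V_{s-1}+\sum_i|a_i|\le2V_{s-1}+1.$$

So $V_N\le2^N-1$. □

**Theorem 9.** *If an acyclic gadget with $N$ states $\epsilon$-simulates a hinged move on $[0,1]^2$, with $\epsilon\le1/4$, then $\epsilon>0$ and*

$$\log\log(1/\epsilon)\le CN^2,$$

*where $C$ depends only on $\kappa$.*

*Proof.* Take $\sigma_0=\kappa3^{-N}/(15N)$ and $K=\lceil2^{N+1}/\sigma_0\rceil$, and assume (3). By Lemma 8, some consecutive scales $u>u'$ satisfy

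$$\|D(u,v_1)-D(u',v_1)\|_\infty+\|D(u,v_2)-D(u',v_2)\|_\infty\le\sigma_0.$$

Replacing $t_1$ and $t_2$ by $u$ in (6) then costs at most $2\sigma_0$ in total. Put $\Delta=D(u,v_2)-D(u,v_1)$. Subtracting the two inequalities and using $\Delta_j\le1$ at steep coordinates gives, for every flat internal state $s$,

$$\Delta_s\le\sum_{j\text{ flat}}q_j\Delta_j+12\sigma_0.$$

Since $\Delta$ vanishes at the exits, induction gives $\Delta_o\le12N\sigma_0$. This contradicts (5). Hence (4) holds, with $\log M=O(N)$. □

### Gadgets with cycles

Cycles can amplify additive errors by a factor $H$. We therefore compare slopes multiplicatively and use the following fact (Freidlin and Wentzell 1984, Chapter 6, Section 3). In an absorbing Markov chain with $n$ transient states, each absorption probability is a ratio of two homogeneous polynomials of degree $n$ in the transition rates, both with nonnegative coefficients. Solan (2003) used this formula to study perturbations of stochastic games.

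**Theorem 10.** *If a gadget with $N$ states and horizon $H$ $\epsilon$-simulates a hinged move on $[0,1]^2$, with $\epsilon\le1/4$, then $\epsilon>0$ and*

$$\log\log(1/\epsilon)\le CN^3(N+\log\log H),$$

*where $C$ depends only on $\kappa$.*

*Proof.* Take $\eta=\kappa3^{-N}/(50N)$ and $\sigma_0=\eta/H$. Add a coordinate *stop* at which $D=0$. Extend each weight vector to a probability vector by giving *stop* the missing weight, which is at least $1/H$.

Divide $[-1,1]$ into classes. One class is $[-\sigma_0,\sigma_0]$. Any other number $d$ is classified by its sign and by $\lfloor\ln(1/|d|)/\eta\rfloor$. There are at most $L=\lceil3+2\ln(1/\sigma_0)/\eta\rceil$ classes.

Put $K=L^{2N(N+3)}$ and assume (3). For each scale, record the classes of all differences $D_j-D_s$ with $s$ internal, at both $v_1$ and $v_2$. Two scales $u>u'$ have the same record. Corresponding differences at these scales either differ by at most $2\sigma_0$ or have a ratio in $[e^{-\eta},e^\eta]$.

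Write $A=D(u,v_1)$ and $B=D(u,v_2)$. For each flat internal state $s$, absorb these ratios into the weights $q$ of Lemma 7. We obtain numbers $q^1_{sj},q^2_{sj}\in[e^{-\eta}q_j,e^\eta q_j]$ such that

$$\sum_jq^1_{sj}(A_j-A_s)\le6\sigma_0,\qquad\sum_jq^2_{sj}(B_j-B_s)\ge-6\sigma_0.$$

After deleting the steep terms, both inequalities hold with $10\sigma_0$ in place of $6\sigma_0$.

Consider the continuous-time chains on the flat internal states with rates $q^1$ and $q^2$, absorbed at the exit $u$ or at *stop*. Each has rate at least $1/(2H)$ towards *stop*, so its expected absorption time is at most $2H$. Let $\pi_1,\pi_2$ be the probabilities of absorption at the exit $u$, starting from the entry. Both $A$ and $B$ equal 1 at that exit and 0 at *stop*. Dynkin's formula therefore gives

$$\pi_1\le A_o+20H\sigma_0,\qquad\pi_2\ge B_o-20H\sigma_0.$$

The rates of the two chains agree within a factor $e^{2\eta}$. The fact quoted above gives $\pi_1\ge e^{-4N\eta}\pi_2$, so $\pi_2-\pi_1\le4N\eta$. Thus $B_o-A_o\le44N\eta$, whereas (5) gives $B_o-A_o\ge48N\eta$.

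Hence (3) fails and (4) holds, with $\log M=O(N^2(N+\log\log H))$. □

**Corollary 11.** *No gadget simulates a hinged move exactly on $[0,1]^2$. For each fixed $N$ there is $c>0$ such that, for all sufficiently small $\epsilon$, an $\epsilon$-simulation with $N$ states needs horizon at least $2^{(\log(1/\epsilon))^c}$.*

The vanishing weight in $\mathcal B$ is essential. If $q_2=y/10$ is increased by any small positive constant, Theorems 3 and 4 give an exact simulation.

## Optimal acyclic simulation of the bilinear move

We now match Theorem 9 for $\mathcal B$. On an interval of $v$ of length $2^{-n}$, a few states compute the product exactly while $\log(1/u)$ varies by a factor $2^{n-1}$. So $n$ such groups of states cover $\log(1/u)$ up to $2^{n(n-1)}$. Another $O(n)$ states let all $2^n$ intervals share these groups. The sharing is a monotone form of the folding used by Ben-Tal and Nemirovski (2001) and Yarotsky (2017).

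**Theorem 12.** *For every $n\ge2$, an acyclic perfect-information gadget with at most $11n+4$ states, action sets $[0,1]$ and polynomial data simulates $\mathcal B$ on $[0,1]^2$ with error $2^{-2^{n(n-1)}}$. Consequently, the smallest acyclic gadget that $\epsilon$-simulates $\mathcal B$ on $[0,1]^2$ has $\Theta(\sqrt{\log\log(1/\epsilon)})$ states as $\epsilon\to0$.*

*Proof.* Put $h_i=2^{-i}$, $m_g=2^{(n-1)g}$ and $\delta=2^{-m_n}$. We build a network with entry load 9 that computes $u(1+v)$ within $2\delta$.

*Staircases.* The *cells* of level $i$ are the intervals $[jh_i,(j+1)h_i]\subseteq[0,1]$, and the parity of a cell is that of $j$. Define states of load 2 by

$$T_0^0=0,\qquad T_0^1=2v-1,$$

$$T_{i+1}^0=\max(T_i^0,T_i^1),\qquad T_{i+1}^1=\min(T_i^0,T_i^1)+h_{i+1}\qquad(i<n).$$

On a cell of level $i$ with parity $e$ and left endpoint $b$, we have

$$T_i^e=b,\qquad T_i^{1-e}=2v-b-h_i.\tag{7}$$

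This follows by induction, because the two expressions cross at the midpoint of the cell.

We will construct states $P_i^e$ whose value, on each such cell, is within $2\delta$ of the target

$$\tau=2b+u(1+v-b).$$

For $P_0^0$ the target is $u(1+v)$.

*The finest level.* Write $h=h_n$ and $T=T_n^e$. For $m\in\{m_1,\dots,m_n\}$, use the states

$$Z_m=\frac m{m+1}\,u^{1+1/m},\qquad E_m^e=T+\frac{(1+v-T)^{m+1}}{(m+1)(1+h)^m}.$$

Each is implemented as the maximum of its tangents, taken over $u\in[0,1]$ and over $v-T\in[0,h]$ respectively. The formulas are needed only on those ranges. The state $Z_m$ has load 1. Each tangent of $E_m^e$ puts weights $\lambda$ and $1-\lambda$ on $v$ and $T$, for some $\lambda\in(0,1]$, so $E_m^e$ has load 2.

Define

$$P_n^e=\min_{m,\alpha}\{\alpha Z_m+cE_m^e+(2-c)T\},\qquad c=\Big(\frac{1+h}{\alpha}\Big)^m,$$

where $m\in\{m_1,\dots,m_n\}$ and $\alpha\in[1,4]$ are subject to $c\le2$. This state has load 8. On a cell of parity $e$, put $t=v-b\in[0,h]$. The expression being minimized equals

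$$2b+\frac{m\alpha u^{1+1/m}+\alpha^{-m}(1+t)^{m+1}}{m+1}.$$

By the weighted arithmetic-geometric mean inequality, this is at least $\tau$, with equality at $\alpha=(1+t)u^{-1/m}$.

Suppose $u\ge\delta$. Take the least $g\ge1$ with $m_g\ge\log(1/u)$, and let $m=m_g$. The equalizing $\alpha$ lies in $[1,4]$. Since $1+h\le2^{2h}$ and $2hm_g=m_{g-1}$, it also satisfies

$$c\le(1+h)^mu\le2^{m_{g-1}}u\le2.$$

The last step uses $m_0=1$ if $g=1$, and the minimality of $g$ otherwise. Hence $P_n^e=\tau$. For $u<\delta$, monotonicity in $u$ gives $\tau\le P_n^e\le\tau+2\delta$.

*Merging cells.* For $i=n-1,\dots,0$, put $h'=h_{i+1}$ and

$$P_i^e=\max\Big\{\min\big(P_{i+1}^0,\ 2T_i^e+(1+h')u\big),\ \ \min\big(P_{i+1}^1+h'(u-2),\ 2T_i^{1-e}+(1+h')u\big)\Big\}.$$

Consider a cell of level $i$ and parity $e$, and let $d=v-b-h'$. By (7), the second arguments of the two minima are $\tau-ud$ and $\tau+(4-u)d$.

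- If $d\le0$, then $P_{i+1}^0$ is within $2\delta$ of $\tau$. So is the first minimum, while the second minimum is at most $\tau$.
- If $d\ge0$, then $P_{i+1}^1+h'(u-2)$ is within $2\delta$ of $\tau$. So is the second minimum, while the first minimum is at most $\tau$.

Thus the error does not grow. The load grows by $h_{i+1}$ at level $i$, so it stays below 9.

*Counting.* There are $2n+2$ staircase states, $3n+2$ states at the finest level, and $6n$ merging states. Dividing the entry by 10 gives load $9/10$ and error at most $\delta/5$. Lemma 2 then yields a polynomial gadget with error at most $\delta$.

Choosing the least $n\ge2$ with $n(n-1)\ge\log\log(1/\epsilon)$ gives the upper bound on the number of states. Theorem 9 gives the lower bound. □

The theorem counts states only. The degree of the polynomials depends on $\epsilon$, and we make no claim about the time needed to solve the resulting game.

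## Conclusions

We studied whether continuous actions allow switching control to simulate simultaneous control. For finite games with action-independent supports they do, exactly. For continuous games with such supports, they do precisely when the value of each state is DC. When a transition probability can vanish, a single $2\times2$ state can rule out exact simulation. For one such state, the optimal acyclic approximation has $\Theta(\sqrt{\log\log(1/\epsilon)})$ states.

Several questions remain open. We do not know whether polynomial moves of every degree have DC values, which would extend Corollary 5 to polynomial games with action-independent supports. We have not determined the worst acyclic cost over all finite moves, nor the cost when the degree of the gadget is bounded. Finally, we do not claim that the trade-off between states and horizon in Theorem 10 is tight.

## References

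Akian, M.; Gaubert, S.; and Hochart, A. 2018. Minimax representation of nonexpansive functions and application to zero-sum recursive games. *J. Convex Anal.* 25(1). arXiv:1605.04518.

Amelunxen, D., and Lotz, M. 2014. Gordon's inequality and condition numbers in conic optimization. arXiv preprint.

Bakaev, E.; Brunck, F.; Hertrich, C.; Reichman, D.; and Yehudayoff, A. 2025. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.

Ben-Tal, A., and Nemirovski, A. 2001. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26(2):193–205.

Bolte, J.; Gaubert, S.; and Vigeral, G. 2015. Definable zero-sum stochastic games. *Math. Oper. Res.* 40(1):171–191.

Bonomi, G.; Gatti, N.; Panozzo, F.; and Restelli, M. 2012. Computing equilibria in two-player zero-sum continuous stochastic games with switching controller. In *AAAI*.

Duda, J. 2001. On inverses of δ-convex mappings. *Comment. Math. Univ. Carolin.* 42(2):281–297.

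Fearnley, J. 2026. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217.

Filar, J. A. 1981. Ordered field property for stochastic games when the player who controls transitions changes from state to state. *J. Optim. Theory Appl.* 34:503–515.

Freidlin, M. I., and Wentzell, A. D. 1984. *Random Perturbations of Dynamical Systems*. Springer.

Gaubert, S., and Vlassopoulos, Y. 2025. ReLU and softplus neural nets as zero-sum turn-based games. arXiv:2512.20582.

Hartman, P. 1959. On functions representable as a difference of convex functions. *Pacific J. Math.* 9:707–713.

Kolokoltsov, V. N. 1992. On linear, additive, and homogeneous operators in idempotent analysis. In *Idempotent Analysis*. AMS.

Mikulincer, D., and Reichman, D. 2022. Size and depth of monotone neural networks: interpolation and approximation. arXiv:2207.05275.

Seeger, A. 1999. Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions. *Linear Algebra Appl.* 292:1–14.

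Shah, P., and Parrilo, P. A. 2007. Polynomial stochastic games via sum of squares optimization. In *CDC*, 745–750.

Shapley, L. S. 1953. Stochastic games. *Proc. Natl. Acad. Sci. USA* 39(10):1095–1100.

Solan, E. 2003. Continuity of the value of competitive Markov decision processes. *J. Theoret. Probab.* 16:831–845.

Veselý, L., and Zajíček, L. 1989. Delta-convex mappings between Banach spaces and applications. *Dissertationes Math.* 289:1–52.

Vigeral, G. 2013. A zero-sum stochastic game with compact action sets and no asymptotic value. *Dyn. Games Appl.* 3:172–186.

Vrieze, O. J.; Tijs, S. H.; Raghavan, T. E. S.; and Filar, J. A. 1983. A finite algorithm for the switching control stochastic game. *OR Spektrum* 5(1):15–24.

Yarotsky, D. 2017. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94:103–114.
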